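\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\oR}{\mathbb R}
\newcommand{\oN}{\mathbb N}
\newcommand{\FR}{\mathrm{FR}}
\newcommand{\rk}{\mathrm{rk_H}}
\newcommand{\phan}{p_{\mathrm{han}}}
\newcommand{\bx}{\bar x}

\title{A short proof of the defect bound for Handelman's hierarchy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The weighted stability number $\alpha$ of a graph is the maximum of a
square-free quadratic polynomial over the hypercube. Laurent and Sun showed
that, for integer node weights, Handelman's hierarchy finds this maximum at
order $2(\alpha^*-\alpha)+2$, where $\alpha^*$ is the fractional stability
number. We prove their theorem from first principles, by a least-squares choice
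of multipliers and an induction on the number of variables. The proof does not
use linear programming duality, the half-integrality of the fractional stable
set polytope, or the lemma of Lov\'asz and Schrijver that selects the branching
node. It also needs a weaker assumption on the edge weights. Moreover we obtain
short proofs of the two companion theorems of Laurent and Sun.
\end{abstract}

\section{Introduction}

This paper is concerned with the degree of positivity certificates for the
maximum stable set problem. The certificates are those of Handelman
\cite{Han88}: nonnegative combinations of products of the polynomials $x_i$ and
$1-x_i$. Park and Hong \cite{PH13} applied them to stable sets, and Laurent and
Sun \cite{LS14} bounded their degree in terms of the additive integrality gap of
the edge relaxation. Our aim is an elementary proof of this bound. We begin by
recalling the setting.

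\subsection{The Handelman hierarchy}

A \emph{literal} is one of the polynomials $x_i$ and $\bx_i:=1-x_i$. Let $H_t$
be the convex cone generated by the products of at most $t$ literals in distinct
variables, including the empty product $1$. (Allowing repeated variables only
enlarges the cone, so our certificates are also valid under that definition.)

Let $G=(V,E)$ be a graph with $V=\{1,\dots,n\}$ and node weights $w\in\oR^V_+$.
The largest weight of a stable set is denoted by $\alpha(G,w)$, and the
\emph{fractional stability number} is
\[
\alpha^*(G,w):=\max_{y\in\FR(G)}w^Ty,\qquad
\FR(G):=\{y\in[0,1]^V:\ y_i+y_j\le1\ \ \forall ij\in E\}.
\]
Throughout, the edges carry real weights satisfying
\begin{equation}\label{wedge}
w_{ij}\ge\min\{w_i,w_j\}\qquad\forall ij\in E,
\end{equation}
and we set
\[
p_{G,w}:=\sum_{i\in V}w_ix_i-\sum_{ij\in E}w_{ij}x_ix_j,\qquad
\phan^{(t)}(G,w):=\inf\{b\in\oR:\ b-p_{G,w}\in H_t\}.
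\]
The \emph{Handelman rank} $\rk(G,w)$ is the least $t\ge1$ with
$\alpha(G,w)-p_{G,w}\in H_t$. The result we prove is the following \emph{defect
bound}.

\begin{theorem}[cf.\ {\cite[Theorem 7 and Corollary 4]{LS14}}]\label{main}
Let $w\in\oN^V$, let $b\ge\alpha(G,w)$ be an integer, and let
$r:=2\max\{0,\alpha^*(G,w)-b\}$ be the defect of the inequality $w^Tx\le b$.
Then $b-p_{G,w}\in H_{r+2}$. In particular,
\[
\rk(G,w)\le2\bigl(\alpha^*(G,w)-\alpha(G,w)\bigr)+2.
\]
\end{theorem}

It is accompanied in \cite{LS14} by two further general theorems. The first is
phrased there in terms of the linear program dual to the one defining
$\alpha^*(G,w)$.

\begin{theorem}[cf.\ {\cite[Theorems 5 and 6]{LS14}}]\label{comp}
For any $w\in\oR^V_+$ the following holds.
\begin{itemize}
\item[(i)] $\phan^{(2)}(G,w)=\alpha^*(G,w)$.
\item[(ii)] $\rk(G,w)\le n-\alpha(G)+1$, where $\alpha(G)$ is the largest
cardinality of a stable set.
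\end{itemize}
\end{theorem}

\subsection{Contribution of the paper}

The only earlier proof of the defect bound that we know of is the one in
\cite{LS14}, which adapts an argument of Lov\'asz and Schrijver \cite{LS91}. It
is an induction on the defect and relies on three outside results.
Half-integrality of $\FR(G)$ \cite{NT74} makes the defect an integer. Linear
programming duality, combined with a construction from fractional clique covers,
settles defect zero. Finally, \cite[Lemma 2.12]{LS91} supplies a node that has
value $1/2$ in every optimal fractional solution, and the induction branches on
this node.

Our proof uses none of these results. Its one tool is a decomposition of order
two, whose multipliers minimize a sum of squares (Lemma~\ref{key}). This
decomposition yields an alternative: either some variables can be fixed at no
cost in degree, or branching on an \emph{arbitrary} variable lowers the defect.
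The alternative is modelled on branching algorithms for vertex cover
\cite{LNRRS14,IWY16}, and the decomposition belongs to the theory of roof duality
\cite{HHS84}.

The conclusions are also somewhat stronger. In \cite{LS14}, Theorems~\ref{main}
and~\ref{comp}(ii) are proved for edge weights $w_{ij}\ge\max\{w_i,w_j\}$, while
here (\ref{wedge}) suffices.

Section~\ref{prelim} introduces a notion of defect for quadratic polynomials.
Section~\ref{proofs} proves both theorems, and Section~\ref{links} describes the
origin of the ideas in more detail. No cited result is used in the proofs.

\subsection{Notation}

For $s\in\oR$ we write $s_+:=\max\{s,0\}$. A polynomial is \emph{square-free} if
it has degree at most one in each variable. A \emph{partial assignment} $\pi$
fixes some of the variables (possibly none or all) to values in $\{0,1\}$ and
leaves the others \emph{free}. Substituting these values in a polynomial $f$
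gives the \emph{restriction} $f_\pi$, a polynomial in the free variables. If $f$
is square-free and $f_0,f_1$ are its restrictions to $x_i=0$ and $x_i=1$, then
\begin{equation}\label{branch}
f=\bx_if_0+x_if_1,
\end{equation}
because $f$ is affine in $x_i$.

\section{Preliminaries}\label{prelim}

\subsection{The defect of a square-free quadratic polynomial}

For a polynomial
\begin{equation}\label{form}
f=c-\sum_i a_ix_i+\sum_{i<j}a_{ij}x_ix_j
\end{equation}
we define
\[
\delta(f):=\sum_i a_i-2c,\qquad \Delta(f):=\max_\pi\delta(f_\pi),
\]
where $\pi$ ranges over all partial assignments. A restriction of $f_\pi$ is a
restriction of $f$, so $\Delta(f_\pi)\le\Delta(f)$. If $f$ has integer
coefficients, then every $\delta(f_\pi)$ is an integer. The map $\delta$ is
linear and, for $i\ne j$,
\begin{equation}\label{values}
\delta(1)=-2,\qquad \delta(x_i)=\delta(\bx_i)=-1,\qquad
\delta(x_ix_j)=\delta(\bx_i\bx_j)=0.
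\end{equation}

\subsection{The maximum stable set problem}

The graph enters the proof of Theorem~\ref{main} only through the next lemma.
For $y\in[0,1]^n$, let $L_y$ be the linear functional on the polynomials
(\ref{form}) given by
\[
L_y(1)=1,\qquad L_y(x_i)=y_i,\qquad L_y(x_ix_j)=(y_i+y_j-1)_+.
\]

\begin{lemma}\label{graph}
Let $b\in\oR$ and $f=b-p_{G,w}$. Then $f\ge b-\alpha(G,w)$ on $\{0,1\}^n$, and
$\Delta(f)\le2(\alpha^*(G,w)-b)$.
\end{lemma}

\begin{proof}
Given $\pi$, let $y$ agree with $\pi$ on the fixed variables and be $1/2$ on the
free ones. Then $\delta(q_\pi)=-2L_y(q)$ for $q=1,\,x_i,\,x_ix_j$, by
(\ref{values}). By linearity, $\delta(f_\pi)=2(L_y(p_{G,w})-b)$, where
\[
L_y(p_{G,w})=w^Ty-\sum_{ij\in E}w_{ij}(y_i+y_j-1)_+.
\]
Suppose an edge $ij$ has $\varepsilon:=y_i+y_j-1>0$, say with $w_i\le w_j$, and
replace $y_i$ by $1-y_j$. Then $w^Ty$ drops by $\varepsilon w_i$, while the sum
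over the edges drops by at least $\varepsilon w_{ij}\ge\varepsilon w_i$. After
at most $|E|$ such steps we reach a point $z\in\FR(G)$ with
\[
L_y(p_{G,w})\le w^Tz\le\alpha^*(G,w).
\]
This proves the second claim. If $y\in\{0,1\}^n$, then also $z\in\{0,1\}^n$, so
$p_{G,w}(y)=L_y(p_{G,w})\le w^Tz\le\alpha(G,w)$. This proves the first claim.
\end{proof}

\section{Bounds for the Handelman rank}\label{proofs}

\subsection{A decomposition of order two}

\begin{lemma}\label{key}
Let $f$ be of the form (\ref{form}) with all $a_{ij}\ge0$. Then:
\begin{itemize}
\item[(i)] $f+\Delta(f)/2\in H_2$;
\item[(ii)] $f-f_\pi\in H_2$ whenever $\delta(f_\pi)=\Delta(f)$.
\end{itemize}
\end{lemma}

\begin{proof}
By compactness we can choose multipliers
$\lambda_{ij}=\lambda_{ji}\in[0,a_{ij}]$, for $i<j$, that minimize
\[
\sum_i d_i^2,\qquad\text{where } d_i:=a_i-\sum_{j\ne i}\lambda_{ij}.
\]
The derivative with respect to $\lambda_{ij}$ is $-2(d_i+d_j)$, and therefore
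\begin{equation}\label{opt}
\lambda_{ij}>0\ \Longrightarrow\ d_i+d_j\ge0,\qquad\quad
\lambda_{ij}<a_{ij}\ \Longrightarrow\ d_i+d_j\le0.
\end{equation}
Comparing the coefficients of $x_i$ and $x_ix_j$ shows that, for some constant
$\kappa$,
\begin{equation}\label{decomp}
f=\kappa+\sum_{i<j}\bigl(\lambda_{ij}\,\bx_i\bx_j
+(a_{ij}-\lambda_{ij})\,x_ix_j\bigr)
+\sum_{i:\,d_i>0}d_i\,\bx_i+\sum_{i:\,d_i<0}|d_i|\,x_i.
\end{equation}
By a \emph{term} we mean one of the products $\bx_i\bx_j$, $x_ix_j$, $\bx_i$,
$x_i$ that has a positive coefficient in (\ref{decomp}). A partial assignment
$\pi$ turns each term into $0$, $1$, a literal, or an unchanged quadratic term.
So (\ref{values}) gives $\delta(f_\pi)\le-2\kappa$, with equality if and only if
\begin{equation}\label{tight}
\text{each term either vanishes under $\pi$, or is quadratic with both variables
free.}
\end{equation}

Equality is attained by setting $x_i=1$ if $d_i>0$, setting $x_i=0$ if $d_i<0$,
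and leaving $x_i$ free if $d_i=0$. Indeed, all linear terms then vanish. For a
term $\bx_i\bx_j$ we have $d_i+d_j\ge0$ by (\ref{opt}). Hence either one of
$d_i,d_j$ is positive and the term vanishes, or $d_i=d_j=0$ and both variables
are free. For a term $x_ix_j$ we have $d_i+d_j\le0$, and the argument is
symmetric.

Thus $\Delta(f)=-2\kappa$, and (\ref{decomp}) proves (i). If
$\delta(f_\pi)=\Delta(f)$, then (\ref{tight}) holds. So $f-f_\pi$ is the part of
(\ref{decomp}) formed by the terms that vanish under $\pi$, which proves (ii).
\end{proof}

\subsection{The defect bound}

\begin{proposition}\label{prop}
Let $f$ be of the form (\ref{form}), with integer coefficients and all
$a_{ij}\ge0$, and assume that $f\ge0$ on $\{0,1\}^n$. If $k\ge0$ is an integer
with $\Delta(f)\le k$, then $f\in H_{k+2}$.
\end{proposition}

\begin{proof}
We use induction on the number $n$ of variables, noting that the hypotheses on
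$f$ pass to its restrictions. If $\Delta(f)\le0$, then $f\in H_2$ by
Lemma~\ref{key}(i). This covers $n=0$, where $f=c\ge0$ and $\Delta(f)=-2c$. So
we may assume that $n\ge1$ and $k\ge1$.

Suppose that $\delta(f_\pi)=\Delta(f)$ for some $\pi$ fixing at least one
variable. Then $f_\pi\in H_{k+2}$ by induction and $f-f_\pi\in H_2$ by
Lemma~\ref{key}(ii). Hence $f\in H_{k+2}$.

Otherwise, by integrality, $\delta(f_\pi)\le k-1$ for every $\pi$ fixing at
least one variable. The restrictions $f_0,f_1$ of $f$ to $x_n=0$ and $x_n=1$
then satisfy $\Delta(f_0),\Delta(f_1)\le k-1$. By induction both lie in
$H_{k+1}$, in the variables $x_1,\dots,x_{n-1}$. Hence
$f=\bx_nf_0+x_nf_1\in H_{k+2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Increasing $w_{ij}$ adds a nonnegative multiple of $x_ix_j\in H_2$ to
$f:=b-p_{G,w}$, so we may assume that $w_{ij}=\min\{w_i,w_j\}$ for all edges.
Then $f$ has integer coefficients, and its quadratic coefficients are
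nonnegative. By Lemma~\ref{graph}, $f\ge0$ on $\{0,1\}^n$ and
$k:=\max\{0,\Delta(f)\}\le r$. Proposition~\ref{prop} gives
$f\in H_{k+2}\subseteq H_{r+2}$.
\end{proof}

\subsection{The two companion results}

\begin{proof}[Proof of Theorem~\ref{comp}]
(i) Lemmas~\ref{key}(i) and~\ref{graph}, applied to $f=-p_{G,w}$, give
\begin{equation}\label{chain}
\phan^{(2)}(G,w)\le\Delta(-p_{G,w})/2\le\alpha^*(G,w).
\end{equation}
Conversely, let $y\in\FR(G)$. The functional $L_y$ is nonnegative on $1$ and on
the literals. With $m=(y_i+y_j-1)_+$, its values on $x_ix_j$, $x_i\bx_j$ and
$\bx_i\bx_j$ are $m$, $y_i-m$ and $1-y_i-y_j+m$, which are nonnegative as well.
Hence $b-p_{G,w}\in H_2$ implies $b\ge L_y(p_{G,w})=w^Ty$. This shows
$\phan^{(2)}(G,w)\ge\alpha^*(G,w)$.

(ii) Let $U$ be the complement of a stable set of cardinality $\alpha(G)$, and
let $f=\alpha(G,w)-p_{G,w}$. Applying (\ref{branch}) to all variables in $U$
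writes $f$ as a sum of products $uh$. Here $u$ is a product of $|U|$ literals,
one for each node of $U$, and $h$ is a restriction of $f$ fixing exactly the
variables in $U$. Since $U$ meets every edge, $h$ is affine, say
$h=h_0+\sum_{i\notin U}h_ix_i$. Its minimum $\mu$ over the $0/1$ points is
nonnegative by Lemma~\ref{graph}, so
\[
h=\mu+\sum_{i\notin U:\,h_i>0}h_ix_i+\sum_{i\notin U:\,h_i<0}|h_i|\,\bx_i
\in H_1.
\]
Therefore $f\in H_{|U|+1}$.
\end{proof}

In particular, equality holds throughout (\ref{chain}). Taking $w\in\oN^V$ and
$w_{ij}=\min\{w_i,w_j\}$, we see that $2\alpha^*(G,w)$ is an integer. So the
integrality of the defect $r$ in Theorem~\ref{main} is a by-product of the proof.

\section{Links to earlier work}\label{links}

\subsection{Branching on a variable}

The idea of trading one level of a hierarchy for one unit of defect is due to
Lov\'asz and Schrijver \cite[Theorem 2.13]{LS91}. Its implementation through the
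identity (\ref{branch}) is due to Laurent and Sun \cite{LS14}, and we keep this
step. Both papers first locate a suitable node, and then estimate the defect
after deleting that node and after deleting it together with its neighbours.

The case distinction in Proposition~\ref{prop} comes instead from parameterized
algorithms. Lokshtanov et al.\ \cite[Section 3]{LNRRS14} reduce a vertex cover
instance until the all-$1/2$ vector is its only fractional optimum, and then
branch on an arbitrary node. Iwata, Wahlstr\"om and Yoshida
\cite[Lemma 1]{IWY16} formulate such a scheme for general relaxations. These
arguments bound running times, and they take half-integrality and persistency
(for stable sets, the theorem of Nemhauser and Trotter \cite{NT75}) as input.
For a degree bound, fixing variables must not only preserve the optimum but also
be certified in low degree. Lemma~\ref{key}(ii) provides this certificate.

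\subsection{Roof duality and minimum-norm points}

In pseudo-Boolean optimization, nonnegative combinations of products of literals
are called posiforms; see the survey \cite{BH02}. The bound of order two is the
roof dual of Hammer, Hansen and Simeone \cite{HHS84}, and higher-order bounds of
this kind were studied by Boros, Crama and Hammer \cite{BCH90}. The statement of
Lemma~\ref{key} is a form of roof duality and persistency, and the use of
assignments that annihilate every term they touch is standard in that theory. We
claim no novelty for either. Reading a discrete optimum from the signs of a
minimum-norm point is an idea of Fujishige for submodular minimization; see
\cite{Fuj05}. Its role here is to produce the certificate (\ref{decomp}) and a
matching partial assignment in a single step. Together with the linear
functional $\delta$, this replaces the separate appeals to duality,
half-integrality and persistency.

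\begin{thebibliography}{99}

\bibitem{BCH90} E.~Boros, Y.~Crama and P.L.~Hammer. Upper-bounds for quadratic
0--1 maximization. \emph{Oper. Res. Lett.} 9, 73--79 (1990).

\bibitem{BH02} E.~Boros and P.L.~Hammer. Pseudo-Boolean optimization.
\emph{Discrete Appl. Math.} 123, 155--225 (2002).

\bibitem{Fuj05} S.~Fujishige. \emph{Submodular Functions and Optimization}, 2nd
edition. Elsevier (2005).

\bibitem{HHS84} P.L.~Hammer, P.~Hansen and B.~Simeone. Roof duality,
complementation and persistency in quadratic 0--1 optimization.
\emph{Math. Program.} 28, 121--155 (1984).

\bibitem{Han88} D.~Handelman. Representing polynomials by positive linear
functions on compact convex polyhedra. \emph{Pacific J. Math.} 132, 35--62
(1988).

\bibitem{IWY16} Y.~Iwata, M.~Wahlstr\"om and Y.~Yoshida. Half-integrality,
LP-branching and FPT algorithms. \emph{SIAM J. Comput.} 45, 1377--1411 (2016).
Numbering as in arXiv:1310.2841.

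\bibitem{LS14} M.~Laurent and Z.~Sun. Handelman's hierarchy for the maximum
stable set problem. \emph{J. Global Optim.} 60, 393--423 (2014). Numbering as in
arXiv:1305.7319.

\bibitem{LNRRS14} D.~Lokshtanov, N.S.~Narayanaswamy, V.~Raman, M.S.~Ramanujan
and S.~Saurabh. Faster parameterized algorithms using linear programming.
\emph{ACM Trans. Algorithms} 11(2), Article 15 (2014). Numbering as in
arXiv:1203.0833.

\bibitem{LS91} L.~Lov\'asz and A.~Schrijver. Cones of matrices and set-functions
and 0--1 optimization. \emph{SIAM J. Optim.} 1, 166--190 (1991).

\bibitem{NT74} G.L.~Nemhauser and L.E.~Trotter. Properties of vertex packing and
independence system polyhedra. \emph{Math. Program.} 6, 48--61 (1974).

\bibitem{NT75} G.L.~Nemhauser and L.E.~Trotter. Vertex packings: structural
properties and algorithms. \emph{Math. Program.} 8, 232--248 (1975).

\bibitem{PH13} M.-J.~Park and S.-P.~Hong. Handelman rank of zero-diagonal
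quadratic programs over a hypercube and its applications.
\emph{J. Global Optim.} 56, 727--736 (2013).

\end{thebibliography}
\end{document}
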